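\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}
\title{The Redundancy of Finite-State Encoders\\ with Freely Processed Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely an information lossless encoder with $s$ states can approach the conditional entropy of a memoryless source given side information, for finite alphabets and positive probabilities. Only memory of the source is counted. The side information may be preprocessed at no cost, so a clock and common randomness are free. We show that the number of states needed for redundancy $\epsilon$ is the smallest common denominator that approximates the base-2 log-ratios of the conditional probabilities within $\sqrt{\epsilon}$, up to factors $O(\log(1/\epsilon))$ in the number of states and in the redundancy. There are three regimes. Zero redundancy is possible only for dyadic sources. For the other sources with rational log-ratios, the redundancy lies between $2^{-O(s^2\log s)}$ and $2^{-\Omega(s)}$. For all remaining sources it is $\Omega(s^{-4}/\log s)$ for infinitely many $s$, and for almost every source with $k$ free conditional probabilities it is $s^{-2-2/k+o(1)}$. These converse bounds are derived from Kraft matrices. For a uniform source whose alphabet size is not a power of two, a different argument gives the order $2^{-\Theta(s)}$, even among all time-varying encoders.
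\end{abstract}

\section{Introduction}

The Kraft inequality settles the performance of lossless codes without memory. In particular, such a code attains the entropy exactly when all letter probabilities are powers of two. For any other source, memory is needed to get close to the entropy, and a basic question is how much. The standard model for this question is the information lossless (IL) finite-state (FS) encoder of Ziv and Lempel \cite{ZL78}.

Merhav \cite{Merhav26} recently associated a Kraft matrix with such an encoder and proved that its spectral radius is at most one. When side information (SI) is available at both ends, there is one matrix for each SI letter, and he proved that their joint spectral radius (JSR) is at most one. That work does not determine what this constraint implies for the redundancy of an encoder with $s$ states, or whether the resulting bound can be attained.

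The question is of interest even if the SI is independent of the source. Such SI leaves the entropy unchanged, but it can serve as a clock, and a clock can change the power of finite memory completely. Cover \cite{Cover69} showed that a time-varying machine with four states can test between two coins with vanishing error probability, which no time-invariant FS machine can do \cite{HC70}. One may ask whether a clock also lets a fixed number of states attain the entropy.

Earlier bounds on the states of an entropy coder concern mainly time-invariant constructions. For asymmetric numeral systems \cite{Duda13} and their generalizations, redundancy $O(1/s)$ is proved in \cite{Kosolobov22} and \cite{YI26}. Dodis, P\u{a}tra\c{s}cu and Thorup \cite{DPT10} change the base of $n$ digits with almost no loss by passing carries of $O(\log n)$ bits, that is, with polynomially many states. Rajwan and Feder \cite{RF00} study time-varying machines for probability assignment, without counting the states that turn probabilities into bits. On the converse side, Draper and Saad \cite{DS26} use Diophantine approximation to bound the memory needed for the related task of exact sampling.

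In this paper, we treat memoryless pairs of source and SI with finite alphabets and positive probabilities. The SI may pass through an arbitrary preprocessor that never sees the source. Let $R(s)$ be the least redundancy with $s$ states, and let $\theta$ be the vector of logarithms of ratios of conditional probabilities. We show that $R(s)$ is governed, up to logarithmic factors, by rational approximation of $\theta$ (Corollary \ref{cor:states}). The sources then fall into three classes.
\begin{enumerate}
\item If all conditional probabilities are powers of two, then $R(1)=0$. In every other case, $R(s)>0$ for all $s$. Thus, Cover's phenomenon does not occur.
\item For the other sources with rational $\theta$, we have $2^{-Cs^2\log(2s)}\le R(s)\le C2^{-cs}$, with source-dependent constants. Redundancy $\epsilon$ then takes $\Theta(\log\log(1/\epsilon))$ bits of memory. With no SI and no clock, such a source needs $\Omega(\log(1/\epsilon))$ bits.
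\item If $\theta$ is not rational, then $R(s)\ge cs^{-4}/\log s$ infinitely often. For almost every $\theta\in\mathbb{R}^k$, we have $R(s)=s^{-2-2/k+o(1)}$.
\end{enumerate}
For example, with a clock the redundancy decays exponentially in $s$ for a Bernoulli$(1/3)$ source, but only polynomially for a Bernoulli$(1/4)$ source. The same rationality condition is known to separate oscillatory from convergent redundancy of Shannon block codes \cite{Szp00}, \cite{MS13}. For uniform sources in the second class, we close the gap and obtain $R(s)=2^{-\Theta(s)}$.

All of our lower bounds on $R(s)$ apply to the encoders with SI of \cite{Merhav26}. The upper bound uses such an encoder too, but it relies on the preprocessor, whose own memory is not counted.

Section \ref{sec:setting} defines the problem. Section \ref{sec:direct} gives the construction, and Section \ref{sec:converse} gives the general converse. Section \ref{sec:lattice} treats rational $\theta$, and Section \ref{sec:uniform} treats uniform sources.

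\section{Notation, Setting and Background}
\label{sec:setting}

Capital letters denote random variables, and $x^n$ stands for $(x_1,\ldots,x_n)$. We write $\log$ for the binary logarithm and $\langle a\rangle$ for the distance from $a$ to the nearest integer. The letters $c$ and $C$ denote positive constants that depend only on the source and may change from line to line.

The pairs $(X_t,W_t)$, $t\ge1$, are i.i.d.\ on $\calX\times\calW$, where $|\calX|=\alpha\ge2$ and $\calW=\{1,\ldots,\beta\}$. Every pair has positive probability. The case $\beta=1$ is that of a source without correlated SI.

An encoder has a set $\calZ$ of $s$ states, an initial state $z_0$, and a finite alphabet $\calU$ of \emph{control letters}. At time $t$, it emits a possibly empty binary word $f(Z_{t-1},X_t,U_t)$, of length $L_t$, and moves to the state $Z_t=g(Z_{t-1},X_t,U_t)$. It is IL if, for every starting state, every $n$ and every $u^n$, the concatenated output and the final state determine $x^n$. This is the encoder of \cite[Section 6]{Merhav26}, with $U_t$ as its SI.

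A control sequence $(U_t)$ is \emph{admissible} if, given
\[
\Omega=(W_t,U_t)_{t\ge1},
\]
the letters $X_t$ are independent with laws $P_t=P(\cdot|W_t)$. This covers $U_t=W_t$. It also covers any function of time, of the whole sequence $(W_t)$, and of independent randomness. The redundancy is
\[
\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\E L_t-H(X|W).
\]
Let $R(s)$ be its infimum over all IL encoders with at most $s$ states and all admissible controls, and let $S(\epsilon)=\min\{s:R(s)\le\epsilon\}$.

Fix $x_0\in\calX$ and define
\[
\theta(x,w)=\log\frac{P(x_0|w)}{P(x|w)},\qquad
\delta(N)=\min_{1\le j\le N}\ \max_{x,w}\frac{\langle j\theta(x,w)\rangle}{j}.
\]
The vector $\theta$ has $k=\beta(\alpha-1)$ free coordinates, and $\delta(N)\le1/(2N)$ is its distance from the rational vectors with common denominator at most $N$. We call the source \emph{lattice} if $\theta$ is rational, and \emph{dyadic} if every $P(x|w)$ is an integer power of two.

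The Kraft matrices of \cite{Merhav26} are
\[
[K(u)]_{zz'}=\sum_{\{x:\,g(z,x,u)=z'\}}2^{-|f(z,x,u)|}.
\]
As in \cite{ZL78} and \cite{Merhav26}, the IL property gives
\begin{equation}
\label{eq:kraft}
[K(u_1)\cdots K(u_n)\mathbf{1}]_z=\sum_{x^n}2^{-(L_1+\cdots+L_n)}\le B_n:=s(2+n\log\alpha).
\end{equation}
Indeed, each pair of a final state and an output length at most $n\log\alpha$ contributes at most $1$, and all longer outputs together contribute at most $1$. Repeating a control word in (\ref{eq:kraft}) shows that the spectral radius satisfies
\begin{equation}
\label{eq:jsr}
\rho\bigl(K(u_1)\cdots K(u_n)\bigr)\le1\qquad\mbox{for all }u^n.
\end{equation}
This is the form in which we use the JSR inequality \cite[Theorem 3]{Merhav26}.

\section{The Basic Achievability Bound}
\label{sec:direct}

\begin{theorem}
\label{thm:direct}
For all positive integers $N$ and $b$,
\[
R(Nb)\le\tfrac12\,\delta(N)^2+2^{2-b}.
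\]
This is achieved with $U_t$ a function of $W^t$, and with $\limsup$ in place of $\liminf$.
\end{theorem}

The first term is the cost of restricting differences of ideal code lengths to a grid. The second is the cost of turning these lengths into bits. Several ingredients of the construction are classical. Fractional lengths with a common denominator appear in Rissanen's arithmetic code \cite{Rissanen76}. Splitting a count by its binary digits is due to Elias \cite{Elias72}, and truncated counts are used in enumerative coding \cite{Immink97}. Each step of our encoder is decoded backwards, as in \cite{Duda13} and \cite{YI26}.

\begin{proof}
Decreasing $N$ if necessary, assume that $j=N$ attains $\delta(N)$. Put $s=Nb$. Let $a(x,w)$ be an integer nearest to $N\theta(x,w)$, and define
\[
\nu_w=\sum_x2^{-a(x,w)/N},\qquad Q(x|w)=2^{-a(x,w)/N}/\nu_w.
\]
For each $w$, $Q$ is proportional to $P2^{\xi}$, where $|\xi|\le\delta(N)$. By Hoeffding's lemma, the divergence of $P$ from $Q$, in bits, is
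\begin{equation}
\label{eq:hoeffding}
\log\E2^\xi-\E\xi\le\tfrac12\delta(N)^2.
\end{equation}

\emph{The encoder.} A \emph{table} assigns a next state and an output word to every pair $(z,x)$. Let $\calU$ consist of the tables with word lengths at most $s\alpha$ that have the following property: if two distinct pairs have the same next state, then neither word is a suffix of the other. On control letter $u$, the encoder applies table $u$. The last table, the final state and the output identify the last pair $(z,x)$. Removing its word and iterating recovers the input. Hence this encoder is IL.

\emph{A packing fact.} A nonempty finite collection of items whose sizes are powers of two, with total size $m$, can be packed into exactly $b$ bins whose sizes are powers of two, with total size at most $(1+2^{1-b})m$. To see this, merge pairs of equal items until the sizes are distinct, say $2^{c_1}>\cdots>2^{c_r}$. If $r<b$, use these as bins and add sufficiently small empty bins. Otherwise, keep the $b-1$ largest and put the rest in a bin of size $2^{c_b+1}$. The unused space is at most $2^{c_b}\le2^{1-b}m$.

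\emph{The control.} The preprocessor maintains weights $\omega_t(z)\in2^{\Z/N}$. The \emph{class} of a weight is its logarithm modulo $1$, and there are always $b$ states in each of the $N$ classes. The initial weights lie in $[1,2)$.

At time $t$, regard each pair $(z,x)$ as an item of size $\omega_{t-1}(z)2^{-a(x,W_t)/N}$. Every class contains items, and ratios of sizes within a class are powers of two. Apply the packing fact to each class. The $s$ bins are the new states, their sizes are the weights $\omega_t$, and each item moves to its bin.

The numbers $\log(\mbox{bin size}/\mbox{item size})$ are nonnegative integers that satisfy the ordinary Kraft inequality within each bin. Choose a prefix code with these lengths and contract the nodes of its tree that have only one child. No word becomes longer, and all lengths are now at most $s\alpha$. Reversing the words gives a table $U_t\in\calU$ with
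\[
L_t\le\log\omega_t(Z_t)-\log\omega_{t-1}(Z_{t-1})+a(X_t,W_t)/N.
\]
The total weight starts below $2s$ and is multiplied by at most $(1+2^{1-b})\nu_{W_t}$ at time $t$. Therefore, for every input,
\[
\sum_{t=1}^nL_t\le-\sum_{t=1}^n\log Q(X_t|W_t)+n\log(1+2^{1-b})+\log(2s).
\]
Taking expectations and using (\ref{eq:hoeffding}) completes the proof.
\end{proof}

\begin{example}
For the uniform ternary source, $N=1$ and $a=0$. Suppose that the occupied states have weights $8$ and $1$, and that $b\ge4$. Ignoring empty bins, the items $8,8,8,1,1,1$ fill bins of sizes $16,8,2,1$. From weight $8$, two letters lead to weight $16$ with outputs $0$ and $1$, and the third leads to weight $8$ with no output. Weight $1$ is treated likewise. The states thus follow the nonzero binary digits of $9,27,81,\ldots$, and rounding affects only the least significant ones.
\end{example}

\section{A Converse Bound Derived from the Kraft Matrices}
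\label{sec:converse}

\begin{theorem}
\label{thm:converse}
For every $s\ge1$,
\[
R(s)\ge\frac{c\,\delta(48s)^2}{\log(2s)}.
\]
\end{theorem}

The Kraft matrices attach a point of the circle $\mathbb{R}/\Z$ to each state at each time. We will show that small redundancy makes the distribution of this point nearly invariant under the rotations $\theta(x,w)$. For a distribution with only $s$ atoms, this forces $\theta$ to be nearly rational.

We will repeatedly use
\begin{equation}
\label{eq:zeta}
\zeta(a):=a\ln2+2^{-a}-1\ge c\min\{a^2,|a|\}.
\end{equation}
In particular, if $\E2^{-A}\le1$ and $\E A\le d$, then $\E\zeta(A)\le d$ and $\E|A|\le C(\sqrt d+d)$. Let
\[
V_t=\sum_{i=1}^t\bigl[L_i+\log P_i(X_i)\bigr]
\]
denote the accumulated excess length.

\begin{lemma}
\label{lem:phases}
Suppose that the redundancy is less than $\epsilon$, and let $T$ be a positive integer. For arbitrarily large multiples $n$ of $T$, there are functions $\phi_0,\ldots,\phi_n$ on $\calZ$, determined by $\Omega$, such that the variables
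\[
e_t=L_t+\log P_t(X_t)+\phi_{t-1}(Z_{t-1})-\phi_t(Z_t)
\]
satisfy
\[
\E[2^{-e_t}\,|\,\Omega,X^{t-1}]=1,\qquad\sum_{t=1}^n\E e_t\le n\epsilon.
\]
Moreover, $\E V_n\le n\epsilon$.
\end{lemma}

\begin{proof}
Rounding $n$ down to a multiple of $T$ increases $\E V_n$ by at most $T\log\alpha$. Hence $\E V_n+\log B_n\le n\epsilon$ for arbitrarily large such multiples. Put
\[
\phi_t(z)=\log[K(U_{t+1})\cdots K(U_n)\mathbf{1}]_z.
\]
The conditional expectation equals $1$ because $2^{\phi_{t-1}}=K(U_t)2^{\phi_t}$. Also, $\sum_te_t=V_n+\phi_0(z_0)\le V_n+\log B_n$ by (\ref{eq:kraft}).
\end{proof}

By Jensen's inequality, $\E[e_t|\Omega,X^{t-1}]\ge0$.

We next smooth the distribution of $\phi_t(Z_t)$ at several scales. Tracking entropy across scales is a familiar device in the study of convolutions; see, e.g., \cite{Hochman14}. Let $r_i=2^i/(48s)$ for $0\le i\le m$, where $m$ is the first index with $r_m\ge1/2$. Let $A_0,\ldots,A_m$ be independent, with logistic densities $(4r_i)^{-1}\cosh^{-2}(\xi/2r_i)$. The logistic density satisfies
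\begin{equation}
\label{eq:smooth}
|F'|\le F/r_i,\qquad|F''|\le F/r_i^2.
\end{equation}
These inequalities are preserved by mixing translates and by reduction modulo $1$. Below, a hat denotes Fourier coefficients on $\mathbb{R}/\Z$, and $\|\cdot\|$ is the $L^2$ or $\ell^2$ norm.

\begin{lemma}
\label{lem:atoms}
Let $\Phi$ take at most $s$ values and be independent of the $A_i$. Let $F_i$ be the density of $\Phi+A_0+\cdots+A_i$ modulo $1$, and put $\psi_i=\sqrt{F_i}$. Then
\[
\sum_{i=0}^mr_i^2\sum_{|j|\le48s}j^2|\hat\psi_i(j)|^2\ge c.
\]
\end{lemma}

\begin{proof}
Add an independent variable $A_{m+1}$, uniform on $[-1/2,1/2]$, so that $F_{m+1}=1$. Let $\chi(a)=a/(1+a)$ and $I_i=\int\chi(F_i)$. Then $I_{m+1}=1/2$. The points within $3r_0$ of a value of $\Phi$ form a set of length at most $1/8$, and $F_0$ has mass at most $2/(1+\exp3)<1/8$ outside it. Since $\chi(a)\le\min\{1,a\}$, we get $I_0\le1/4$.

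For $a,b\ge0$, we have $(\sqrt a+\sqrt b)^2\le(1+a)(1+b)$, and hence
\[
0\le\chi(b)+\chi'(b)(a-b)-\chi(a)=\frac{(a-b)^2}{(1+a)(1+b)^2}\le(\sqrt a-\sqrt b)^2.
\]
For random $a$ and fixed $b$, this gives $\chi(\E a)\le\E\chi(a)+\E(\sqrt a-\sqrt b)^2$. Take $a=F_i(\xi-A_{i+1})$ and $b=F_i(\xi)$, and integrate over $\xi$. Since $\E A_{i+1}^2\le Cr_i^2$, Parseval's identity yields
\begin{align*}
I_{i+1}-I_i&\le\E\|\psi_i(\cdot-A_{i+1})-\psi_i\|^2\\
&\le Cr_i^2\sum_{|j|\le48s}j^2|\hat\psi_i(j)|^2+4\sum_{|j|>48s}|\hat\psi_i(j)|^2.
\end{align*}
By (\ref{eq:smooth}), $\|\psi_i'\|\le1/(2r_i)$, so the last term is at most $4^{-i}/(4\pi^2)$. These terms sum to less than $1/8$, whereas $I_{m+1}-I_0\ge1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Suppose that the redundancy is less than $\epsilon$, and apply Lemma \ref{lem:phases}. Fix a scale $r=r_i\le1$, and let $q$ be the density of $A_0+\cdots+A_i$ modulo $1$. Define
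\[
F_t(\xi)=\E[q(\xi-\phi_t(Z_t))\,|\,\Omega],\qquad\psi_t=\sqrt{F_t},
\]
where the subscript now denotes time, and
\[
\Delta_t^{(i)}=\sum_xP_t(x)\,\|\psi_t-\psi_{t-1}(\cdot-\log P_t(x))\|^2.
\]

\emph{An upper bound on $\Delta_t^{(i)}$.} In this step, expectations are conditional on $\Omega$. The differential entropy $h$ and the divergence $D$ are in nats. Write $d_t=\E e_t$, $\Phi=\phi_{t-1}(Z_{t-1})$ and $e_t=e_t(Z_{t-1},X_t)$. Put
\[
G_x(\xi)=\E\,q\bigl(\xi-\Phi+e_t(Z_{t-1},x)\bigr),\qquad\tilde G_x=G_x(\cdot-\log P_t(x)).
\]
Since $L_t$ is an integer and $X_t$ is independent of $Z_{t-1}$, we have $F_t=\sum_xP_t(x)\tilde G_x$. Consequently,
\[
h(F_t)=\sum_xP_t(x)\bigl[h(G_x)+D(\tilde G_x\|F_t)\bigr].
\]
Substitute $h(G_x)=-\int G_x\ln F_{t-1}-D(G_x\|F_{t-1})$. With $\Lambda(a)=\int q(\xi)\ln F_{t-1}(\xi+a)\,d\xi$, we obtain
\begin{align}
\sum_xP_t(x)D(\tilde G_x\|F_t)={}&h(F_t)-h(F_{t-1})+\E[\Lambda(\Phi-e_t)-\Lambda(\Phi)]\nonumber\\
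&+\sum_xP_t(x)D(G_x\|F_{t-1}).\label{eq:balance}
\end{align}

By (\ref{eq:smooth}), both $\Lambda$ and $\ln q$ have first derivative bounded by $1/r$ and second derivative bounded by $2/r^2$. Their first-order Taylor remainders over a displacement $a$ are therefore at most $2r^{-2}\min\{a^2,|a|\}$. Also, $|\E[\Lambda'(\Phi)e_t]|\le d_t/r$, because $\E[e_t|Z_{t-1}]\ge0$. By (\ref{eq:zeta}), the term of (\ref{eq:balance}) containing $\Lambda$ is at most $Cd_t/r^2$.

Since $\int q(\ln q)'=0$, the same Taylor bound gives $D(q(\cdot+a)\|q)\le2r^{-2}\min\{a^2,|a|\}$. By joint convexity of $D$, the last term of (\ref{eq:balance}) is also at most $Cd_t/r^2$. The inequality $\|\sqrt F-\sqrt G\|^2\le D(G\|F)$ and the triangle inequality now give
\[
\Delta_t^{(i)}\le2[h(F_t)-h(F_{t-1})]+Cd_t/r^2.
\]
The entropies lie in $[-\ln\max q,0]$. Summing over $t$ and averaging over $\Omega$, we get
\begin{equation}
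\label{eq:slow}
r_i^2\sum_{t=1}^n\E\Delta_t^{(i)}\le Cn\epsilon+O(1),
\end{equation}
where $O(1)$ does not depend on $n$.

\emph{A lower bound on $\Delta_t^{(i)}$.} Put $\sigma_w(j)=\max_x\langle j\theta(x,w)\rangle\le1/2$. Parseval's identity gives
\[
\Delta_t^{(i)}\ge\bigl\||\hat\psi_t|-|\hat\psi_{t-1}|\bigr\|^2,\qquad
\Delta_t^{(i)}\ge c\,\|\sigma_{W_t}\hat\psi_{t-1}\|^2.
\]
The first holds because translation preserves the moduli of Fourier coefficients. For the second, at each frequency $j$, apply the triangle inequality to the terms of $x_0$ and of a letter attaining $\sigma_{W_t}(j)$.

Consider the event $(W_{t+1},\ldots,W_{t+\beta})=(1,\ldots,\beta)$, which has a fixed positive probability. On this event, the two inequalities imply that for every $w$,
\[
\|\sigma_w\hat\psi_t\|^2\le C\sum_{l=1}^\beta\Delta_{t+l}^{(i)}.
\]
For $|j|\le48s$, we have $\sum_w\sigma_w(j)^2\ge j^2\delta(48s)^2$. Lemma \ref{lem:atoms}, applied to the conditional law of $\phi_t(Z_t)$, thus shows that on this event,
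\[
\delta(48s)^2\le C\sum_{i=0}^mr_i^2\sum_{l=1}^\beta\Delta_{t+l}^{(i)}.
\]
Take expectations, sum over $t\le n-\beta$, use (\ref{eq:slow}), and let $n\to\infty$. The result is $\delta(48s)^2\le C(m+1)\epsilon\le C\epsilon\log(2s)$.
\end{proof}

\begin{corollary}
\label{cor:states}
Let $N^*(\eta)=\min\{N:\delta(N)\le\eta\}$. For $0<\epsilon\le1/2$,
\[
\frac1{48}\,N^*\Bigl(C\sqrt{\epsilon\log(1/\epsilon)}\Bigr)\le S(\epsilon)\le N^*(\sqrt\epsilon)\,\lceil\log(8/\epsilon)\rceil.
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{thm:direct}. It implies $\log(2S(\epsilon))\le C\log(1/\epsilon)$, and Theorem \ref{thm:converse} then gives the lower bound.
\end{proof}

We will need the following standard bound on linear forms in logarithms \cite[Theorem 3.1]{Baker75}. For fixed positive algebraic numbers $a_1,\ldots,a_l$, there is a constant $\kappa$ such that, for all $n\ge2$ and all integers $|b_i|\le n$,
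\begin{equation}
\label{eq:baker}
\sum_ib_i\log a_i=0\qquad\mbox{or}\qquad\Bigl|\sum_ib_i\log a_i\Bigr|\ge n^{-\kappa}.
\end{equation}

\begin{corollary}
\label{cor:generic}
\begin{enumerate}
\item[(a)] For Lebesgue-almost every $\theta\in\mathbb{R}^k$, $R(s)=s^{-2-2/k+o(1)}$.
\item[(b)] For every non-lattice source, $R(s)>0$ for all $s$, and $R(s)\ge cs^{-4}/\log s$ for infinitely many $s$.
\item[(c)] For a non-lattice source with algebraic conditional probabilities, $R(s)\ge(2s)^{-C}$ for all $s$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By the Borel--Cantelli lemma, almost every $\theta$ satisfies $\max_{x,w}\langle j\theta(x,w)\rangle\ge j^{-1/k-o(1)}$. Dirichlet's theorem provides $j\le N$ for which this maximum is at most $2N^{-1/k}$, and such a $j$ must then be $N^{1-o(1)}$. Hence $\delta(N)=N^{-1-1/k+o(1)}$. Apply Theorem \ref{thm:converse}, and Theorem \ref{thm:direct} with $b=\lceil5\log s\rceil$ and $N=\lfloor s/b\rfloor$.

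(b) An irrational coordinate $\theta_0$ makes every $\delta(N)$ positive. If $N+1$ is a continued fraction denominator of $\theta_0$, then $\langle j\theta_0\rangle\ge1/(2N+2)$ for $1\le j\le N$. Thus $\delta(N)\ge cN^{-2}$, and we take $s=\lfloor N/48\rfloor$.

(c) By (\ref{eq:baker}), $\delta(N)\ge(2N)^{-C}$.
\end{proof}

\section{Lattice Sources}
\label{sec:lattice}

For a dyadic source, a separate prefix code for each $w$ gives $R(1)=0$. From now on, the source is lattice but not dyadic, and $N$ is a common denominator of $\theta$. Theorem \ref{thm:converse} says nothing here once $48s\ge N$.

Put $\gamma_w=\log P(x_0|w)$, so that $\log P(x|w)\in\gamma_w+\Z/N$. At least one $\gamma_w$ is irrational. Otherwise, all conditional probabilities would be powers of $2^{1/N'}$ for some $N'$. The numbers $2^{j/N'}$, $0\le j<N'$, are linearly independent over $\mathbb{Q}$. Since the terms of $\sum_xP(x|w)=1$ are positive, only $j=0$ could occur, and the source would be dyadic.

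Each $P(x_0|w)=1/\sum_x2^{-\theta(x,w)}$ is algebraic. By (\ref{eq:baker}), there is an integer $\kappa\ge1$ such that, whenever $n\ge2$ and $0\le l\le n$,
\begin{equation}
\label{eq:sep}
0\ne a\in\gamma_{w_1}+\cdots+\gamma_{w_l}+\Z/N\quad\Longrightarrow\quad|a|\ge n^{-\kappa}.
\end{equation}

For comparison, we first consider encoders that have no control input. The argument adapts the Diophantine idea of \cite{DS26}.

\begin{proposition}
For a non-dyadic lattice source with $\beta=1$, every $s$-state IL encoder with $|\calU|=1$ has redundancy at least $(2s)^{-C}$.
\end{proposition}

\begin{proof}
Let the redundancy be $\epsilon\le1$. Some closed irreducible class of states has stationary redundancy at most $\epsilon$. Let $v$ be a positive right Perron vector of its Kraft matrix, and define $e_t$ as in Lemma \ref{lem:phases} with $\phi_t=\log v$. In the stationary regime, $\E2^{-e_t}\le1$ by (\ref{eq:jsr}), and $\E e_t\le\epsilon$. Hence $\E|e_t|\le C\sqrt\epsilon$. Some state repeats within $s$ steps. The sum of the $e_t$ between the two visits lies in $l\gamma_1+\Z/N$ with $1\le l\le s$, so it is nonzero. By (\ref{eq:sep}), $Cs\sqrt\epsilon\ge(2s)^{-\kappa}$.
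\end{proof}

With a control input, the redundancy is far smaller, but it remains positive.

\begin{theorem}
\label{thm:lattice}
For every non-dyadic lattice source and every $s\ge1$,
\[
2^{-Cs^2\log(2s)}\le R(s)\le2^{3-s/N}.
\]
\end{theorem}

The upper bound is immediate from Theorem \ref{thm:direct}. The lower bound is uniform in the size of $\calU$ and in the output lengths. Its proof starts by finding a long interval on which the excess length is almost always a function of the time and the state.

\begin{lemma}
\label{lem:window}
Let $T\ge2s$ be an integer, and suppose that the redundancy is less than $T^{-2}$. Let $\calG\subseteq\calW^T$ have probability greater than $1/2$. Then there are $w^T\in\calG$, a control word $u^T$, a starting state, and numbers
\[
\varphi_t(z)\in\Gamma_t+\Z/N,\qquad\mbox{where }\Gamma_t=\gamma_{w_1}+\cdots+\gamma_{w_t},
\]
with the following property. When the encoder is run from that state, with control $u^T$, on independent letters $X_t\sim P(\cdot|w_t)$,
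\[
\E V_T\le C\log T,\qquad\Pr\{V_t\ne\varphi_t(Z_t)\mbox{ for some }0\le t\le T\}\le C/T.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:phases}, divide the $n$ steps into intervals of length $T$, and choose one uniformly. Condition on the interval, on $\Omega$, and on the state at its start. Count time, and restart $V_t$, from that point. Put $\Sigma_t=e_1+\cdots+e_t$.

The conditional expectations of $\Sigma_T$ and of $V_T+\log B_T$ are nonnegative, the latter by (\ref{eq:kraft}) and Jensen's inequality. Their averages are at most $1/T$ and $1/T+\log B_T$. By Markov's inequality, we can fix the conditioning so that $w^T\in\calG$ and both are at most four times these bounds. This proves the first assertion.

We have $V_t=\Sigma_t+\phi_t(Z_t)-\phi_0(Z_0)$ and $V_t\in\Gamma_t+\Z/N$. Let $\varphi_t(z)$ be a point of $\Gamma_t+\Z/N$ nearest to $\phi_t(z)-\phi_0(Z_0)$. Then $V_t=\varphi_t(Z_t)$ whenever $|\Sigma_t|<1/(2N)$. Let $\tau$ be the first time that this inequality fails, or $T$ if it never fails. As $2^{-\Sigma_t}$ is a martingale and $\Sigma_t$ is a submartingale,
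\[
\E\zeta(\Sigma_\tau)\le\E\Sigma_\tau\le\E\Sigma_T\le4/T.
\]
The second assertion follows from (\ref{eq:zeta}).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:lattice}]
Let $T=(2s)^{As^2}$, where $A$ is a large integer, and suppose that the redundancy is less than $T^{-2}$. For integer constants $C_1,C_2$, chosen below independently of $A$, put
\begin{align*}
M&=C_1\lceil\log T\rceil,&J&=(s+1)(2NM+2)^s,\\
n_1&=C_2J^2\lceil\log T\rceil,&n_2&=n_1(2MJn_1^\kappa+1),\qquad\eta=1/(5sn_2^\kappa).
\end{align*}
The logarithms of $J$, $n_1$, $n_2$ and $1/\eta$ are at most $Cs\log(2As)$. We can therefore fix $A$, independently of $s$, so large that
\begin{equation}
\label{eq:room}
T\ge n_2\eta^{-(s+2)}.
\end{equation}

\emph{Step 1: choice of the interval.} Let $\calG$ be the set of $w^T$ for which $\Gamma_t$ takes more than $J$ values modulo $1/N$ in every block of $n_1$ consecutive times. Apply to $\Gamma_t$ a $\mathbb{Q}$-linear functional that vanishes on $1$ but not on every $\gamma_w$. The result is a real random walk with bounded steps that are not identically zero. By the central limit theorem, or the law of large numbers if it has a drift, within $CJ^2$ steps it moves more than $J$ times its largest step with probability at least $1/2$. It then takes more than $J$ values. For large $C_2$, a given block therefore fails with probability at most $T^{-3}$, and $\Pr(\calG)>1/2$. Apply Lemma \ref{lem:window}.

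By (\ref{eq:kraft}), $\E2^{-(V_{t'}-V_t)}\le B_T$ for all $t<t'\le T$. Thus, with probability at least $7/8$, no difference $V_{t'}-V_t$ is below $-\log(8T^2B_T)$. The same bound shows that the negative part of $V_T$ has mean at most $\log(1+B_T)$, so its positive part has mean at most $C\log T$. For large $C_1$, it follows that $\Pr\{\max_t|V_t|>M\}\le1/4$.

Call a run \emph{regular up to $t$} if $V_i=\varphi_i(Z_i)$ and $|V_i|\le M$ for all $i\le t$. Whether a regular run stays regular depends only on its current state and the following letters. Let $\pi_t(z)$ be the probability of being regular up to $t$ with $Z_t=z$. The total mass $|\pi_t|$ is nonincreasing, and it is at least $1/2$ for large $A$. By (\ref{eq:room}), there is an interval $I$ of $n_2$ consecutive times over which this mass decreases by at most $\eta^{s+2}$.

\emph{Step 2: types and levels.} For $t\in I$, choose $j\in\{1,\ldots,s+1\}$ such that no $\pi_t(z)$ lies in $[\eta^{j+1},\eta^j)$. The set $\calS=\{z:\pi_t(z)\ge\eta^j\}$ is nonempty. Define the \emph{level} of $t$ as
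\[
\lambda_t=\min_{z\in\calS}\varphi_t(z)\in[-M,M]\cap(\Gamma_t+\Z/N).
\]
The \emph{type} of $t$ consists of $j$, the set $\calS$, and the vector $(\varphi_t(z)-\lambda_t)_{z\in\calS}$. There are at most $J$ types.

Let $t<t'$ in $I$ have the same type, and consider a regular run that is in $z\in\calS$ at time $t$. It becomes irregular by time $t'$ with probability at most $\eta^{s+2}/\eta^j\le\eta$. It stays regular and ends outside $\calS$ with probability at most $s\eta^{j+1}/\eta^j=s\eta$.

Define $v(z)=2^{\varphi_t(z)-\lambda_t}$ on $\calS$ and $v=0$ elsewhere. A regular continuation from $z$ to $z'\in\calS$, with probability $p$ and output length $L$, satisfies $L+\log p=\varphi_{t'}(z')-\varphi_t(z)$. Equivalently, $2^{-L}v(z')=p\,2^{\lambda_t-\lambda_{t'}}v(z)$. Summing over these continuations gives the componentwise inequality
\[
K(u_{t+1})\cdots K(u_{t'})\,v\ge(1-2s\eta)\,2^{\lambda_t-\lambda_{t'}}\,v.
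\]
The JSR inequality (\ref{eq:jsr}) now implies
\[
\lambda_{t'}-\lambda_t\ge\log(1-2s\eta)\ge-4s\eta>-n_2^{-\kappa}.
\]
By (\ref{eq:sep}), $\lambda_{t'}\ge\lambda_t$. Within $I$, the level is therefore nondecreasing along the times of each type. The total increase, summed over all types, is at most $2MJ$.

\emph{Step 3: a contradiction.} Split $I$ into $2MJn_1^\kappa+1$ blocks of length $n_1$. Since $w^T\in\calG$, every block contains two times of the same type with different levels. By (\ref{eq:sep}), these levels differ by at least $n_1^{-\kappa}$. The total increase thus exceeds $2MJ$, a contradiction. Hence $R(s)\ge T^{-2}$.
\end{proof}

\section{Uniform Sources and Time-Varying Encoders}
\label{sec:uniform}

Let $\beta=1$, and let $X$ be uniform on $\alpha$ letters, where $\alpha$ is not a power of two. Then $N=1$ and $\gamma_1=-\log\alpha$.

A \emph{time-varying encoder} is an arbitrary sequence of tables on $s$ states such that, from one fixed initial state, the output and the final state determine $x^n$ for every $n$. Nothing is required if the tables are applied in another order. Thus, (\ref{eq:jsr}) is not available. However, (\ref{eq:kraft}) still holds along the given sequence, from every reachable state. Lemmas \ref{lem:phases} and \ref{lem:window} use no more than this.

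\begin{theorem}
\label{thm:uniform}
For the uniform source on $\alpha$ letters, with $\alpha$ not a power of two,
\[
2^{-Cs}\le R(s)\le2^{2-s}.
\]
The lower bound also holds for every time-varying encoder with $s$ states.
\end{theorem}

The last assertion cannot follow from (\ref{eq:kraft}) alone. Indeed, with a single state, assign to every letter at time $t$ the length $\lceil t\log\alpha\rceil-\lceil(t-1)\log\alpha\rceil$. These lengths have zero redundancy, and their Kraft sum over every interval is at most $2$.

We therefore examine the output itself. The probability of a typical output prefix turns out to be close to a sum of $O(s)$ powers of $1/\alpha$. It must also be nearly halved by each new bit, and these two properties conflict. The conflict is related to the classical fact that a large integer cannot have few nonzero digits in two multiplicatively independent bases \cite{Stewart80}.

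\begin{proof}
The upper bound is Theorem \ref{thm:direct} with $N=1$. For the lower bound, put
\[
M=20\alpha s,\qquad n_1=\alpha^{AM},\qquad T=n_1^{3\kappa+6},
\]
where $A$ is a large integer. Terms denoted $o(1)$ vanish as $A\to\infty$, uniformly in $s$. Suppose that the redundancy is less than $T^{-2}$, and apply Lemma \ref{lem:window}. The numbers $\ell_t(z)=\varphi_t(z)+t\log\alpha$ are integers. Call $x^t$ \emph{regular} if, for every $i\le t$, the output for $x^i$ has length $\ell_i(z_i)$. Then $X^T$ is regular with probability at least $1-C/T$, and its output length $L$ satisfies $\E L\le T\log\alpha+C\log T$.

\emph{Step 1: the output bits are nearly fair.} Let $Y^T$ be the first $T$ output bits, padded with zeros if necessary. Losslessness gives $\Pr\{L<T\}\le s(2/\alpha)^T$. The input is determined by $Y^T$, the length $L$, the remaining $(L-T)^+$ bits, and the final state. Therefore,
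\[
T\log\alpha\le H(Y^T)+H(L)+\E(L-T)^++\log s.
\]
Since $H(L)\le\log(1+\E L)+2$, we obtain $T-H(Y^T)\le C\log T$.

Let $\mu(y^m)=\Pr\{Y^m=y^m\}$, and define
\[
\xi_m=\log\frac{2\mu(Y^m)}{\mu(Y^{m-1})}.
\]
Then $\E2^{-\xi_m}\le1$ and $\E\xi_m=1-H(Y_m|Y^{m-1})$. By (\ref{eq:zeta}),
\begin{equation}
\label{eq:fair}
\sum_{m=1}^T\E\xi_m\le C\log T,\qquad\frac1T\sum_{m=1}^T\E|\xi_m|\le CT^{-1/3}.
\end{equation}

\emph{Step 2: prefix probabilities are close to short sums.} A word $x^t$ \emph{crosses} $m$ if its output has length at least $m$, while that of $x^{t-1}$ has length less than $m$. Let $\mu^*(y^m)$ be the sum of $\alpha^{-t}$ over the regular words $x^t$, $t\le T$, that cross $m$ and whose output begins with $y^m$. Words that cross $m$ form a prefix-free set, so $\mu^*\le\mu$. Moreover,
\begin{equation}
\label{eq:star}
\E\left[1-\frac{\mu^*(Y^m)}{\mu(Y^m)}\right]=1-\sum_{y^m}\mu^*(y^m)\le\frac CT.
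\end{equation}

We next count the terms of $\mu^*(y^m)$. An \emph{edge} is a triple $(t,z,x)$, and there are $\alpha sT$ edges. Place the output word of this edge on consecutive positions, starting at $\ell_{t-1}(z)+1$. A word counted in $\mu^*(y^m)$ is determined by its last edge $(t,z,x)$. Indeed, its first $t-1$ letters lead to $z$ and produce the first $\ell_{t-1}(z)$ bits of $y^m$, so losslessness determines them.

Let $b=\lceil\log T\rceil$. For $m\ge b$, let $\mathcal{N}_m$ be the number of edges that occupy position $m$ and agree with $Y^m$ on all their positions in $(m-b,m]$. This bounds the number of terms of $\mu^*(Y^m)$, and it depends only on the last $b$ bits of $Y^m$. If these bits were independent and fair, an edge would be counted at its $i$th position with probability $2^{-\min\{i,b\}}$. In that case,
\[
\sum_{m=b}^T\E\mathcal{N}_m\le\alpha sT(1+T2^{-b})\le2\alpha sT,
\]
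and hence $\sum_m\Pr\{\mathcal{N}_m>M\}\le T/10$.

The divergence of the actual law of these $b$ bits from the uniform law is at most $\sum_{i=m-b+1}^m\E\xi_i$ bits. By (\ref{eq:fair}) and Pinsker's inequality, the total variation distance is $o(1)$ on average over $m$.

Call position $m$ \emph{sparse} if $\mu^*(Y^m)$ has at most $M$ terms and $\mu^*(Y^m)\ge(1-T^{-1/2})\mu(Y^m)$. The preceding bounds and (\ref{eq:star}) show that the expected fraction of nonsparse positions is at most $1/10+o(1)\le1/8$.

\emph{Step 3: there are too few short sums.} Divide the $T$ positions into blocks of length $n_1$. By Markov's inequality and (\ref{eq:fair}), there are a realization of $Y^T$ and a block in which at least half the positions are sparse and
\[
\sum_m|\xi_m|\le Cn_1T^{-1/3}=Cn_1^{-\kappa-1}.
\]
For $m<m'$ in this block,
\begin{equation}
\label{eq:halving}
\left|\log\frac{\mu(Y^m)}{\mu(Y^{m'})}-(m'-m)\right|\le Cn_1^{-\kappa-1}.
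\end{equation}

At each sparse position, divide $\mu^*(Y^m)$ by its largest term and discard all terms that are at most $\alpha^{-d}$, where $d=(\kappa+2)AM$. The discarded terms sum to at most $M\alpha^{-d}\le n_1^{-\kappa-1}$. What remains is at least $1$, and is a sum of at most $M$ terms from $\{1,\alpha^{-1},\ldots,\alpha^{-(d-1)}\}$. There are at most $\binom{d+M}{M}$ such sums.

Suppose that two sparse positions $m<m'$ of the block give the same sum. Then $\log[\mu(Y^m)/\mu(Y^{m'})]$ is within $Cn_1^{-\kappa-1}$ of $l\log\alpha$ for some integer $l$. By (\ref{eq:halving}),
\[
|m'-m-l\log\alpha|\le Cn_1^{-\kappa-1}.
\]
For large $A$, we have $0\le l\le n_1$. The left-hand side is nonzero because $\log\alpha$ is irrational, so this contradicts (\ref{eq:sep}). The sums are therefore distinct, and
\[
\tfrac12\,\alpha^{AM}\le\binom{d+M}{M}\le\bigl[3((\kappa+2)A+1)\bigr]^M.
\]
This fails for a large enough $A$ that depends only on $\alpha$. Hence the redundancy is at least $T^{-2}=2^{-Cs}$.
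\end{proof}

Uniformity enters in Step 2, where the time and the state determine the output position. We do not know whether the lower bound $2^{-Cs}$ holds for all non-dyadic lattice sources.

\end{document}
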